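# Knowing the Distribution Helps to Learn Halfspaces in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Helmbold and Long showed that knowing the input distribution $D$ lowers the worst-case mistake probability for thresholds on the line. We prove that this is true of halfspaces in $\mathbb R^d$ for every $d$, once the number $m$ of noise-free examples is large enough. Without $D$, the optimal mistake probability is $(d-o(1))/m$. With $D$, it is at most $(d-\delta_d)/(m-1)$, where $\delta_d=1/(17(d+1)^3)$, for every distribution and target. The obvious generalization $d/(2m)$ of the one-dimensional bound is false for all $d\ge2$. Our gain at a single sample size is small, but for the total number of mistakes we obtain a gain that does not shrink with the dimension. Over a long horizon that is known in advance, knowing $D$ saves at least 27% of the worst-case expected mistakes, for every infinite semialgebraic class whose concepts are closures of open sets.

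**Keywords:** Prediction model, halfspaces, semi-supervised learning, mistake bounds, semialgebraic classes.

## 1. Introduction

Unlabeled examples tell a learner where future instances will fall. Whether this alone improves its predictions, with no assumption linking the instances to their labels, is a basic question about semi-supervised learning. For worst-case error after $m$ examples, the VC-dimension fixes the answer up to a constant factor, so the question is about leading constants.

These constants can be studied in the prediction model (Haussler et al., 1994). An algorithm receives $m$ points drawn independently from a distribution $D$ and labeled by an unknown target concept. It then predicts the label of one more point drawn from $D$. Write $\mathrm{opt}(m)$ for the best mistake probability that can be guaranteed without knowing $D$, and $\mathrm{opt}_D(m)$ for the best guarantee when $D$ is given. For thresholds on the line, Helmbold and Long (2012) proved

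$$\mathrm{opt}_D(m)\le\Big(\frac12+o(1)\Big)\frac1m\qquad\text{and}\qquad \mathrm{opt}(m)\ge\Big(\frac1{\sqrt e}-o(1)\Big)\frac1m .$$

Their upper bound rescales the line to make $D$ uniform. For halfspaces in $\mathbb R^d$ with $d\ge 2$, such a rescaling would bend the decision boundaries. The classical arguments give

$$\Big(\frac d2-o(1)\Big)\frac1m\;\le\;\sup_D\mathrm{opt}_D(m)\;\le\;\mathrm{opt}(m)\;\le\;\frac{d+1}{m+1},\tag{1}$$

and we know of no earlier separation of the two middle terms, even in the plane.

We separate them in every dimension. The leading constant of $\mathrm{opt}(m)$ is exactly $d$, and knowledge of $D$ brings it strictly below $d$. In fact $O(d^2m)$ unlabeled examples are enough. We also show that the left side of (1) is not tight for any $d\ge2$. Thus knowing $D$ halves the worst-case error on the line, and gives a smaller but positive saving in every higher dimension.

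The upper bound does not construct a "middle" of the version space. It examines two opposite extreme points. Each predicts with error at most $d/m$. If nothing did noticeably better, both would be nearly Bayes optimal for a least favorable prior. The labels on which they disagree would then have to be nearly unbiased. By following an extreme point as one more example arrives, we show that these labels would also have to be nearly uncorrelated. A theorem of Forster (2002) rules this out for halfspaces.

The saving obtained this way shrinks as $d$ grows. Our last result gives a substantial saving when mistakes are added up over $T$ rounds, and it reaches well beyond halfspaces. Take any semialgebraic class of dimension $p\ge1$ whose concepts are closures of open sets. Without $D$, about $p\ln T$ mistakes are unavoidable. With $D$, about $p\log_4T$ suffice.

**Related work.** Ben-David et al. (2008) proposed treating knowledge of $D$ as an idealized supply of unlabeled data. Darnstädt et al. (2013) and Golovnev et al. (2019) found classes for which it saves a large factor on particular distributions. Those comparisons are made one distribution at a time, as are those of Dughmi and Pour (2026). Göpfert et al. (2019) discuss the different ways of comparing. We follow Helmbold and Long (2012) in taking the worst case on both sides. Lower bounds of the optimal order that survive access to unlabeled data appear in Tolstikhin and Lopez-Paz (2016) and Bousquet et al. (2023). They leave the leading constant open. For adversarial sequences, Chase et al. (2025) showed that seeing the instances in advance can reduce the mistake bound of a specially built class quadratically.

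Several of our tools are borrowed. Ramsey's theorem was used to make threshold learners order-based by Alon et al. (2019). The leave-one-out analysis of an extreme point is standard in randomized linear programming (Gärtner and Welzl, 2001). Sherstov (2008) used Forster's method to limit the number of nearly uncorrelated halfspaces. The entropy bound on the total mistakes of a Bayes predictor is due to Haussler, Kearns and Schapire (1994). The nested construction in Section 5 is related to the tree classes of Li et al. (2001).

## 2. Further Preliminaries and Main Results

A concept is a set whose points are labeled $+1$; all other points are labeled $-1$. Let $\mathrm{Err}_m(\mathcal A;D,c)$ be the probability that a possibly randomized algorithm $\mathcal A$ errs after $m$ examples from $D$ labeled by $c$. For a given class,

$$\mathrm{opt}(m)=\inf_{\mathcal A}\sup_{D,c}\mathrm{Err}_m(\mathcal A;D,c),\qquad \mathrm{opt}_D(m)=\inf_{\mathcal A}\sup_{c}\mathrm{Err}_m(\mathcal A;D,c).$$

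Define $\mathrm{tot}(T)$ and $\mathrm{tot}_D(T)$ in the same way, with $\sum_{m=0}^{T-1}\mathrm{Err}_m$ in place of $\mathrm{Err}_m$. In these two definitions the algorithm may depend on $T$. We place no limit on running time.

A halfspace is a set $\{x\in\mathbb R^d:w_0+\langle w,x\rangle\ge0\}$. We first fix the baseline.

**Theorem 1** *For halfspaces in $\mathbb R^d$ and all $m\ge1$,*
$$\frac d{m+2d}\le\mathrm{opt}(m)\le\frac dm .$$

Our main result is that knowing $D$ improves the leading constant.

**Theorem 2** *For halfspaces in $\mathbb R^d$, all distributions $D$ and all $m\ge2$,*
$$\mathrm{opt}_D(m)\le\Big(d-\frac1{17(d+1)^3}\Big)\frac1{m-1}.$$
*The algorithm uses $D$ only to draw at most $4(d+1)^2m$ unlabeled examples.*

The constant cannot be lowered to $d/2$.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. For halfspaces in $\mathbb R^d$ with $d\ge2$, and all $m$ sufficiently large in terms of $d$, some distribution $D$ (depending on $m$) has*
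$$\mathrm{opt}_D(m)\ge\Big(\frac12+c_0\Big)\frac dm .$$

A class $\{c_\theta:\theta\in\Theta\}$ of subsets of $\mathbb R^d$ is *semialgebraic* if $\Theta$ and $\{(\theta,x):\theta\in\Theta,\ x\in c_\theta\}$ are finite Boolean combinations of polynomial inequalities. By definable choice (van den Dries, 1998, Chapter 6), we may shrink $\Theta$ to a semialgebraic set that names each concept exactly once. The dimension of that set is the *dimension* of the class. It is at least 1 exactly when the class is infinite.

**Theorem 4** *Consider a semialgebraic class of dimension $p\ge1$ in which every concept is the closure of an open set. For all $T\ge1$ and all $D$,*
$$\mathrm{tot}(T)\ge p\ln\Big(1+\frac T{2p}\Big)\qquad\text{and}\qquad \mathrm{tot}_D(T)\le p\log_4T+O(1),$$
*where the $O(1)$ term depends only on the class. The algorithm uses $D$ only to draw at most $T$ unlabeled examples.*

Since $1/\ln4<0.722$, the saving exceeds 27% for large $T$. Theorem 4 covers halfspaces, balls of positive radius, and full-dimensional polytopes with a bounded number of facets. It also covers any fixed neural network architecture with continuous piecewise polynomial activations that defines infinitely many concepts, when the concept is taken to be the closure of the region where the output is positive.

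## 3. Proof of Theorem 1

### 3.1. The lower bound

Say that a class *contains $p$ independent thresholds* if there are maps $x_1,\dots,x_p$ from $(0,1)$ into the domain, and signs $s_1,\dots,s_p$, with the following property. For every $\theta\in(0,1)^p$, some concept gives $x_i(t)$ the label $s_i\,\mathrm{sign}(\theta_i-t)$, for all $i$ and all $t\ne\theta_i$. We call the maps *lines*.

**Lemma 5** *Suppose a class contains $p$ independent thresholds. For every algorithm $\mathcal A$, every $T$ and every $\epsilon>0$, there are a distribution $D$ and a random target $c$ such that, for all $m\le T$,*
$$\mathbb E_c\,\mathrm{Err}_m(\mathcal A;D,c)\ge\frac p{m+2p}-\epsilon .$$

**Proof:** Consider $m+1$ positions $t_0<\dots<t_m$. A *scenario* assigns a line to each of the $m+1$ ranks, gives an order of presentation with the test point last, and gives labels to the training points. There are finitely many scenarios. Color the set $\{t_0,\dots,t_m\}$ by listing, for each scenario, the probability that $\mathcal A$ predicts $+1$, rounded down to a multiple of $\epsilon/2$. Apply the infinite Ramsey theorem once for each $m\le T$. This gives an infinite $Z\subset(0,1)$ on which the color depends only on $m$.

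Choose blocks $Z_1<\dots<Z_p$ in $Z$, each of size $N$. Let $D$ pick $i$ uniformly, pick $t$ uniformly from $Z_i$, and output $x_i(t)$. Independently for each $i$, put $\theta_i$ in one of the $N+1$ gaps of $Z_i$, chosen uniformly.

Condition on the lines of the $m+1$ points. With probability at least $1-(T+1)^2/N$ no position repeats. In that case the probability of predicting $+1$ is within $\epsilon/2$ of a function of the scenario alone.

Suppose $k$ training points share the line $i$ of the test point. The number of these $k+1$ points lying below $\theta_i$ is uniform on $\{0,\dots,k+1\}$. It is independent of the order of presentation and of the labels on the other lines. Two of its $k+2$ values put $\theta_i$ next to the test point. These two give the same scenario and opposite test labels. So any function of the scenario errs with probability at least $1/(k+2)$.

Since $\mathbb Ek=m/p$, Jensen's inequality gives $\mathbb E[1/(k+2)]\ge p/(m+2p)$. Taking $N$ large finishes the proof. ∎

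Halfspaces in $\mathbb R^d$ contain $d$ independent thresholds: use the lines $t\mapsto(1+t)e_i$ and the halfspaces $\{x:\sum_i\langle x,e_i\rangle/(1+\theta_i)\le1\}$. This proves the lower bound in Theorem 1.

### 3.2. Reduction to a finite pool

A *pool* is a list of $N$ instances. Let $P$ be a prior on the labelings of the pool that the class can produce. Draw a labeling from $P$, and independently put the indices $1,\dots,N$ in random order. Let $B_m(P)$ be the Bayes error for predicting the label of the $(m+1)$st index from the labels of the first $m$.

**Lemma 6** *Let $I\subseteq\{0,\dots,N-1\}$. Suppose $\sum_{m\in I}B_m(P)\le v$ for every pool of size $N$ and every prior $P$. Then there is an algorithm which, given $N-m-1$ unlabeled examples along with $m$ labeled ones, has $\sum_{m\in I}\mathrm{Err}_m\le v$ for every distribution and target.*

**Proof:** For a fixed pool, the game in which an adversary picks a labeling and a learner predicts along a random order is finite. By the minimax theorem, some randomized strategy has total error at most $v$ over $m\in I$ against every labeling. Fix one such strategy for each possible set of labelings.

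The algorithm shuffles its training points, its test point and its unlabeled points into a pool, and follows the strategy for that pool. For every $m$, the pool has law $D^N$. Given the pool, the training and test indices form a uniformly random sequence of distinct indices. Averaging over the pool proves the claim. ∎

### 3.3. Two extreme hypotheses

Fix a pool in $\mathbb R^d$ and a prior. Each labeling in the prior is produced by some $(w_0,w)$ whose boundary misses the pool. Condition on the first labeled example $(x_0,y_0)$, and scale each $(w_0,w)$ so that $y_0(w_0+\langle w,x_0\rangle)=1$. The parameters now lie in a $d$-dimensional affine space, which we identify with $\mathbb R^d$.

The target is then a random point $\theta$ of a finite subset of $\mathbb R^d$. Each remaining index $i$ has label $\mathrm{sign}\,\ell_i(\theta)$, where $\ell_i$ is an affine function that vanishes at no possible target. Fix a closed ball $K$ with all possible targets in its interior. Order $\mathbb R^d$ lexicographically.

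We may assume the following.

- **(G1)** Any $d+1$ or fewer of the $\ell_i$ are linearly independent.
- **(G2)** If $|J|\le d$ and $F_J=\{z\in K:\ell_i(z)=0\text{ for all }i\in J\}$ is nonempty, then no $\ell_i$ with $i\notin J$ vanishes at the least or the greatest point of $F_J$.

Indeed, a sufficiently small independent continuous perturbation of the coefficients changes no label of a possible target. It achieves both properties almost surely.

For a set $S$ of indices with labels $y_i$, let
$$V(S)=\{z\in K:y_i\ell_i(z)\ge0\text{ for all }i\in S\}.$$
When $V(S)$ is nonempty, let $a(S)$ be its least point and $b(S)$ its greatest. Call $i\in S$ *essential for $a$* if $a(S-i)$ mislabels $i$, and similarly for $b$.

**Lemma 7** *Suppose $V(S)$ is nonempty.*

1. *At most $d$ of the $\ell_i$ vanish at $a(S)$, and all of them have $i\in S$.*
2. *If $i$ is essential for $a$, then $\ell_i(a(S))=0$.*

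*The same holds for $b$. If $S$ is labeled by a possible target, then at most $d-1$ indices are essential for both $a$ and $b$.*

**Proof:** Moving from a point along a segment toward a smaller point makes it smaller.

Let $J=\{i\in S:\ell_i(a(S))=0\}$. By (G1), $|J|\le d$. If $F_J$ had a point smaller than $a(S)$, a short move toward it would stay in $V(S)$. So $a(S)$ is the least point of $F_J$, and (G2) gives part 1.

If $i$ is essential for $a$, then $a(S-i)$ is smaller than $a(S)$. If also $\ell_i(a(S))\neq 0$, a short move toward $a(S-i)$ would stay in $V(S)$. This gives part 2.

If $d$ indices were essential for both, then part 2 and (G1) would force $a(S)=b(S)$. But $V(S)$ contains a neighborhood of the target. ∎

Let $S_n$ consist of the $n$ labeled examples that follow $(x_0,y_0)$. The hypothesis $a(S_n)$ errs on the next example exactly when that example is essential for $a$ in $S_{n+1}$. Given the set $S_{n+1}$, each of its members is equally likely to have come last. Hence

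$$\Pr(a(S_n)\text{ errs})\le\frac d{n+1},\qquad \Pr(b(S_n)\text{ errs})\le\frac d{n+1},\qquad \Pr(\text{both err})\le\frac{d-1}{n+1}.\tag{2}$$

Taking $n=m-1$ gives $B_m(P)\le d/m$. Lemma 6 with $N=m+1$ needs no unlabeled examples, so $\mathrm{opt}(m)\le d/m$. This proves Theorem 1.

## 4. Proof of Theorem 2

We keep the setting of Section 3.3, including the conditioning on $(x_0,y_0)$. Put
$$k=d+1,\qquad n=m-2,\qquad M=4k^2(n+1).$$
Use a pool of size $N=1+n+M$, so that $M$ indices remain after $S_n$. Lemma 6 then calls for $N-m-1\le4k^2m$ unlabeled examples.

Let $\beta_j$ be the Bayes error after $S_j$, and define $\Delta$ by
$$\beta_{n+1}=\frac{d-\Delta}{n+1}.$$
The quantity $B_m(P)$ is an average of $\beta_{n+1}$ over $(x_0,y_0)$. By Lemma 6, it therefore suffices to prove $\Delta\ge1/(17k^3)$.

The *excess* of a predictor is its error probability minus the Bayes error. An extra example cannot hurt the Bayes predictor, so $\beta_n\ge\beta_{n+1}$. By (2),

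$$a(S_n),\ b(S_n)\text{ and }a(S_{n+1})\text{ each have excess at most }\frac{\Delta}{n+1}.\tag{3}$$

### 4.1. Disputed labels are nearly unbiased

Given $S_n$, let $R$ be the set of remaining indices on which $a(S_n)$ and $b(S_n)$ disagree. For $i\in R$, let $\xi_i=+1$ if $a(S_n)$ labels $i$ correctly, and $\xi_i=-1$ otherwise. For $i,j\in R$ define

$$\mu_i=\mathbb E[\xi_i\mid S_n],\qquad C_{ij}=\mathbb E[\xi_i\xi_j\mid S_n],\qquad \rho=\frac{|R|}M,\qquad s=\frac1M\sum_{i\in R}|\mu_i| .$$

**Lemma 8** *We have $\mathbb E\rho\ge\dfrac{2-2\Delta}{n+1}$ and $\mathbb Es\le\dfrac{2\Delta}{n+1}$.*

**Proof:** The next index lies in $R$ exactly when one of the two hypotheses errs and the other does not. Each errs with probability at least $\beta_n\ge(d-\Delta)/(n+1)$. By (2), both err with probability at most $(d-1)/(n+1)$. This gives the first bound.

On $i\in R$, one of the two hypotheses predicts a least likely label, and so has conditional excess $|\mu_i|$. Conditional excess is never negative. The second bound now follows from (3). ∎

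### 4.2. Disputed labels have little positive correlation

The geometric input is that two mistakes of an extreme point cannot each repair the other.

**Lemma 9** *Let $i,j\notin S$ be distinct labeled indices, both mislabeled by $a(S)$, with $V(S+i+j)$ nonempty. Then $a(S+i)$ mislabels $j$, or $a(S+j)$ mislabels $i$.*

**Proof:** Otherwise both $a(S+i)$ and $a(S+j)$ lie in $V(S+i+j)$, so both equal $a(S+i+j)$. By part 2 of Lemma 7, $\ell_i$ vanishes at $a(S+i)$. It therefore vanishes at $a(S+j)$, which contradicts part 1. ∎

Write $z_+=\max(z,0)$.

**Lemma 10** *There is a nonnegative function $\tau$ of $S_n$ such that $\mathbb E\tau\le d\Delta/(n+1)^2$ and*
$$\frac1{M^2}\sum_{i,j\in R,\ i<j}(C_{ij})_+\;\le\;2\tau+\rho s .$$

**Proof:** Let $g(S_{n+1})\ge0$ be the excess of $a(S_{n+1})$ conditional on $S_{n+1}$. It depends only on the unordered labeled set. Let $\mathcal E$ be the event that the last example of $S_{n+1}$ is essential for $a$, and put
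$$\tau=\mathbb E[\,g(S_{n+1})\mathbf 1_{\mathcal E}\mid S_n\,].$$
Given the unordered set $S_{n+1}$, the event $\mathcal E$ has probability at most $d/(n+1)$. Together with (3), this bounds $\mathbb E\tau$.

Now fix $S_n$ and distinct $i,j\in R$. Give both the labels that $b(S_n)$ assigns, that is, $\xi_i=\xi_j=-1$. The resulting version space contains $b(S_n)$, so Lemma 9 applies. After exchanging $i$ and $j$ if necessary, the rule $a$ responds to $\xi_i=-1$ by predicting $\xi_j=+1$.

With probability $1/(M(M-1))\ge1/M^2$, the next training index is $i$ and the test index is $j$. If $\xi_i=-1$, then $\mathcal E$ occurs. So this pair contributes to $\tau$ at least $1/M^2$ times

$$\big(\Pr(\xi_i=-1,\xi_j=-1\mid S_n)-\Pr(\xi_i=-1,\xi_j=+1\mid S_n)\big)_+=\frac{(C_{ij}-\mu_j)_+}2\ge\frac{(C_{ij})_+-|\mu_i|-|\mu_j|}2 .$$

Sum over unordered pairs, and use $\sum_{i<j}(|\mu_i|+|\mu_j|)\le|R|\sum_i|\mu_i|=M^2\rho s$. ∎

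### 4.3. Halfspace labels must be correlated

We use the following theorem of Forster (2002). *Suppose $r\ge k$ and every $k$ of the vectors $z_1,\dots,z_r\in\mathbb R^k$ are linearly independent. Then there is an invertible matrix $Q$ such that the unit vectors $v_i=Qz_i/\|Qz_i\|$ satisfy $\sum_iv_iv_i^\top=(r/k)\,\mathrm{Id}$.*

**Lemma 11** *For every value of $S_n$,*
$$\frac1{M^2}\sum_{i,j\in R,\ i<j}(C_{ij})_+\;\ge\;\frac{\rho^2}{4k^2}-\frac\rho{2M}.$$

**Proof:** Let $r=|R|$. We first show that
$$\sum_{i,j\in R}|C_{ij}|\ge\frac{r^2}{k^2}.\tag{4}$$
If $r<k$, the diagonal terms $C_{ii}=1$ suffice. Otherwise write $\xi_i=\mathrm{sign}\langle z_i,(\theta,1)\rangle$, where $z_i\in\mathbb R^k$ is plus or minus the coefficient vector of $\ell_i$. By (G1), Forster's theorem applies. For each $\theta$ there is then a unit vector $u$ with $\xi_i=\mathrm{sign}\langle u,v_i\rangle$ for all $i\in R$. Hence
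$$\Big\|\sum_i\xi_iv_i\Big\|\ge\sum_i|\langle u,v_i\rangle|\ge\sum_i\langle u,v_i\rangle^2=\frac rk .$$
Squaring and averaging over $\theta$ gives $\sum_{i,j}C_{ij}\langle v_i,v_j\rangle\ge r^2/k^2$, which implies (4).

Next, $\sum_{i,j}C_{ij}=\mathbb E[(\sum_i\xi_i)^2\mid S_n]\ge0$. So the positive entries account for at least half of the sum in (4). Removing the diagonal and halving leaves
$$\sum_{i<j}(C_{ij})_+\ge\frac{r^2}{4k^2}-\frac r2 .$$
Divide by $M^2$. ∎

### 4.4. Putting it together

When $\rho>0$, Lemmas 10 and 11 give
$$\rho\le\frac{8k^2\tau}{\rho}+\frac{2k^2}M+4k^2s .$$
Use this when $\rho\ge1/(n+1)$. It follows that in all cases
$$\rho\le\frac1{n+1}+8k^2(n+1)\tau+\frac{2k^2}M+4k^2s .$$
Take expectations and multiply by $n+1$. By Lemmas 8 and 10 and the choice of $M$,
$$2-2\Delta\;\le\;1+8k^2d\Delta+\frac12+8k^2\Delta\;=\;\frac32+8k^3\Delta .$$
Thus $\Delta\ge1/(16k^3+4)\ge1/(17k^3)$, which proves Theorem 2.

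## 5. Proof of Theorem 3

Let $\nu$ be a finite measure on $\mathbb R^d\setminus\{0\}$. Fix a prior on halfspaces of the form $\{x:\langle w,x\rangle\ge1\}$. Define the *risk* of this pair to be the expected $\nu$-measure of the points that the Bayes predictor mislabels, after it sees a Poisson sample of intensity $\nu$.

For large $m$, let $D$ be $\nu/m$ with the remaining mass at the origin, whose label is always $-1$. The training points other than the origin converge in total variation to the Poisson sample. Hence
$$\mathrm{opt}_D(m)\ge\frac{\text{risk}-o(1)}m .\tag{5}$$
The main task is to find a planar example with risk greater than 1.

### 5.1. Interval systems

Map an interval $(s,t)$ of positive reals to the point $(x_1,x_2)=(s+t,st)$. For $z>0$,
$$z\in(s,t)\iff \frac{x_1}z-\frac{x_2}{z^2}>1 .$$
So halfplanes can express the problem in which the target is a point $z$, and an instance is an interval labeled by whether it contains $z$.

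A *system* is a finite family of intervals with weights $\nu(I)$, together with an atomless prior $P$ on $z$ of bounded support. Systems can be translated and rescaled freely. Each interval is observed independently with probability $1-e^{-\nu(I)}$. The observed intervals partition the line into *cells*, two points being in the same cell if they lie in the same observed intervals. The risk is
$$\sum_I\nu(I)\;\mathbb E\sum_{\text{cells }A}\min\{P(A\cap I),P(A\setminus I)\}.$$

Let $A_0$ be the cell of points in no observed interval. Define the *value* $U$ of the system by the same formula, except that the term for $A_0$ is replaced by $P(A_0\cap I)$.

**Lemma 12** *Let $G$ be a system whose prior is uniform on $(0,L)$ for an integer $L$, and whose intervals have integer endpoints. Suppose almost every point of $(0,L)$ lies in intervals of total weight exactly $h>0$. Then for every $\epsilon>0$, some system has risk at least $U(G)/(1-e^{-h})-\epsilon$.*

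**Proof:** Let $G_1=G$. To form $G_{j+1}$, take the intervals of $G$ and place $q$ disjoint shrunken copies of $G_j$ inside each unit interval of $(0,L)$. Keep all weights unchanged, and let the prior be the uniform mixture of the priors of the $qL$ copies. In $G_j$, the target lies in no observed interval with probability $e^{-jh}$.

Let $q\to\infty$. Within each unit interval, consider the points covered by no observed interval of any copy. By the law of large numbers, their prior mass tends in probability to $e^{-jh}/L$.

For the intervals of the outer system $G$, only these points matter. Their cells are the cells of $G$, with masses multiplied by $e^{-jh}+o(1)$. So the outer intervals contribute $e^{-jh}U(G)+o(1)$ to $U(G_{j+1})$.

Now take an interval $I$ of one copy. The cells lying inside observed intervals of that copy are unchanged. The rest of the copy belongs to a single cell $A$. With probability tending to 1, $A$ has mass at least $e^{-jh}/(2L)$, while $P(I)\le1/(qL)$. The term for $A$ is then $P(A\cap I)$, just as in the value of the copy. So the copies together contribute $U(G_j)+o(1)$.

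We have shown that $U(G_{j+1})=U(G_j)+e^{-jh}U(G)+o(1)$. Hence $U(G_j)$ can be made arbitrarily close to $U(G)/(1-e^{-h})$. Finally, take $q$ disjoint copies of $G_j$ with no outer intervals. The argument of the previous paragraph shows that their risk tends to $U(G_j)$. ∎

**Lemma 13** *Some system has risk greater than 1.*

**Proof:** Let the prior be uniform on $(0,L)$. Let $G$ consist of all *short* intervals $(i,i+2)$ and *long* intervals $(2i,2i+4)$, for $i\in\mathbb Z$, that meet $(0,L)$. Give each weight $\lambda$. Almost every point of $(0,L)$ lies in four of them, so $h=4\lambda$.

Fix $I$ away from the ends of $(0,L)$, and consider its sum over cells in $U(G)$, measured in length. This sum depends on a bounded number of nearby intervals. If none of them is observed, it equals $|I|$. If only $J$ is observed, it equals
$$|I|-|I\cap J|+\min\{|I\cap J|,|J\setminus I|\}=|I|-\big(|I\cap J|-|J\setminus I|\big)_+ .$$
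In our family, either $J\subseteq I$ or at most half of $J$ lies in $I$. So the expectation of the sum is
$$|I|-\lambda\sum_{J\subseteq I}|J|+O(\lambda^2).$$

For a short interval this is $2-2\lambda+O(\lambda^2)$. A long interval contains itself and three short ones, so for it we get $4-10\lambda+O(\lambda^2)$. There are two short intervals and one long interval for every two units of length. Therefore
$$U(G)=4\lambda-7\lambda^2+O(\lambda^3)+O(\lambda/L),\qquad\text{whereas}\qquad1-e^{-4\lambda}=4\lambda-8\lambda^2+O(\lambda^3).$$
Choose $\lambda$ small and then $L$ large, and apply Lemma 12. ∎

### 5.2. Putting it together

Let $1+\gamma$ be the risk of the system in Lemma 13. Put one copy in each of $\lfloor d/2\rfloor$ coordinate planes that share no axis, with independent targets. A single halfspace $\langle w,x\rangle\ge1$ realizes all these targets at once, and the risks add.

If $d$ is odd, put a uniform threshold on the segment $[1,2]$ of the last axis, and let $\nu$ be uniform there with total mass $\Lambda$. After $j$ uniform examples, the Bayes error for a uniform threshold is $1/(2(j+2))$ (Helmbold and Long, 2012, Lemma 9 with $c=0$). So this axis contributes a risk that tends to $1/2$ as $\Lambda\to\infty$. Choose $\Lambda$ to make it at least $(1-\gamma)/2$.

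In either case the total risk is at least
$$\frac d2+\frac\gamma2\Big\lfloor\frac d2\Big\rfloor\ge\Big(\frac12+\frac\gamma6\Big)d .$$
By (5), Theorem 3 holds with $c_0=\gamma/7$.

**Remark.** Lemma 12 also shows that Theorem 2 has no counterpart for arbitrary classes. Let $G$ be a single interval of weight $\lambda$. Then $U(G)/(1-e^{-h})=\lambda e^{-\lambda}/(1-e^{-\lambda})$, which tends to 1 as $\lambda\to0$. The resulting systems can be built from dyadic intervals. With dyadic intervals as instances and points as targets, the VC-dimension is 1, so $\mathrm{opt}(m)\le1/(m+1)$ (Haussler et al., 1994). For this class, knowing $D$ does not change the worst-case leading constant.

## 6. Proof of Theorem 4

We use $C^1$ cylindrical cell decomposition of semialgebraic sets (van den Dries, 1998, Chapters 3 and 7). In particular, the parameter set is a finite union of pieces, each semialgebraically homeomorphic to an open box of dimension at most $p$. At least one piece has dimension $p$.

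**Lemma 14** *A class as in Theorem 4 contains $p$ independent thresholds.*

**Proof:** Restrict to a piece of dimension $p$. The parameter now ranges over an open box in $\mathbb R^p$, and distinct parameters give distinct concepts. Two distinct closures of open sets differ on a nonempty open set, and hence on a set of positive volume.

We turn the coordinates into thresholds one at a time. Write the parameter as $(v,u)$, where $u$ is the coordinate being treated. Take a cell decomposition in the variables $(v,x,u)$, in that order, on whose cells the label of $x$ under $c_{(v,u)}$ is constant. Above each open cell of $(v,x)$-space, the range of $u$ is cut into bands by finitely many $C^1$ graphs $u=\phi(v,x)$. Call a graph *switching* if the bands on its two sides have opposite labels.

We claim that some switching graph has $\nabla_x\phi\ne0$ somewhere. Suppose not. Fix $v$ so that $(v,x)$ lies in an open cell for almost every $x$. The slice of a cell at $v$ is connected, so the switching graphs take only finitely many values at this $v$. Choose an interval $J$ of values of $u$ that avoids them. For almost every $x$, the label of $x$ is constant over $u\in J$ with finitely many exceptions. By Fubini's theorem, two distinct values in $J$ give concepts that agree almost everywhere. This is a contradiction.

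So there are a switching graph $\phi$, a point $(v_0,x_0)$ and a direction $e$ in which $\phi(v_0,\cdot)$ has nonzero derivative at $x_0$. Let $x(t)=x_0+te$. On a small box around $(v_0,0)$, introduce the coordinates $(v,u')$ by
$$u=\phi(v,x(u')).$$
On this box, $t\mapsto\phi(v,x(t))$ is strictly monotone, in the same direction for every $v$. The change of coordinates is therefore injective, and it is semialgebraic.

If the box is small enough, the label of $x(t)$ for $t\ne u'$ is determined by the side of the graph on which $(v,x(t),u)$ lies. That side is determined by the sign of $u'-t$. So $u'$ is a threshold on the line $x(\cdot)$.

The change leaves $v$ alone, so coordinates treated earlier remain thresholds. After $p$ steps, rescale the box to $(0,1)^p$. ∎

By Lemmas 5 and 14,
$$\mathrm{tot}(T)\ge\sum_{m=0}^{T-1}\frac p{m+2p}\ge p\ln\Big(1+\frac T{2p}\Big).$$

For the upper bound, take a pool of size $T$. On each piece of the parameter set, the label of a point is determined by the signs of a bounded number of polynomials of bounded degree in at most $p$ variables. Such $O(T)$ polynomials have $O(T^p)$ sign patterns (Warren, 1968; Pollack and Roy, 1993). So the pool has $O(T^p)$ labelings.

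We now use the argument of Haussler, Kearns and Schapire (1994). Let $\pi$ be the random order, and let $Y_1,\dots,Y_T$ be the labels in that order. The Bayes error for a bit is at most half its entropy in bits. By the chain rule, every prior $P$ satisfies
$$\sum_{m=0}^{T-1}B_m(P)\le\frac12\sum_{m=0}^{T-1}H(Y_{m+1}\mid\pi,Y_1,\dots,Y_m)=\frac12H(Y_1,\dots,Y_T\mid\pi)\le p\log_4T+O(1).$$
Apply Lemma 6 with $N=T$. The same unlabeled examples can be reused in every round, since only the sum of the error probabilities matters. This proves Theorem 4.

For halfspaces and $T\ge d$, a pool has at most $2(eT/d)^d$ labelings (Cover, 1965). The two bounds then read
$$\mathrm{tot}(T)\ge d\ln\Big(1+\frac T{2d}\Big),\qquad \mathrm{tot}_D(T)\le d\log_4\frac{eT}d+\frac12 .$$
So the saving exceeds 27% as soon as $T/d$ is larger than an absolute constant.

## 7. Conclusion

The worst-case benefit of knowing the distribution extends from thresholds to halfspaces in every dimension, at every sufficiently large sample size. For total mistakes, it extends to every infinite semialgebraic class whose concepts are closures of open sets. Neither result assumes any relationship between the distribution and the target.

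We have not determined the size of the benefit at a single sample size. For $d\ge2$, the worst-case leading constant with $D$ known lies between $(1/2+c_0)d$ and $d-1/(17(d+1)^3)$. We expect that it is at most $(1-c)d$ for an absolute constant $c>0$, but our argument, which looks only at pairs of examples, does not show this.
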